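# A Short Proof of Intractability of Committee Separability for Sets in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khachay and Poberii showed that finding a minimum affine separating committee is NP-hard in every fixed dimension $n>1$, even for sets in general position. This paper gives a simpler proof. All points are placed on one polynomial curve whose points with integer parameters are automatically in general position. The members of a committee then become polynomials in one variable, and it remains only to count their roots. The construction needs no perturbation and is the same in all dimensions.

**Keywords:** committees, polyhedral separability, general position, strong NP-completeness.

## 1. Introduction

An affine committee classifies a point by a majority vote of affine functions. Training the smallest such classifier on a given sample is the minimum affine separating committee (MASC) problem. Khachai (2008) proved that it is NP-hard in every fixed dimension $n>1$, using instances with many collinear triples. The main result of Khachay and Poberii (2009) is that the problem stays hard for samples in general position.

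Their proof, which is the simplest earlier one known to the author, starts from the problem of covering points by lines (Megiddo and Tamir, 1982). Each point is replaced by a small thin rhombus. One then needs a quantitative lemma on lines that pass near integer points, two generic directions, and a choice of rhombus sizes that destroys all collinearities. Moreover, a rhombus is not in general position when $n\geqslant 3$, so these dimensions require a further argument, which is not written out there.

It is reasonable to ask whether one can work in general position from the start. The present paper does so, and contains the following.

1. A short explicit reduction showing that the decision version of MASC for sets in general position is strongly NP-complete for every fixed $n>1$ (Theorem 3 and Corollary 1). The only hardness result used is that of a standard numerical matching problem.
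2. With no further work, hardness of separating such sets by hyperplanes when the voting rule may be chosen freely (Corollary 2).

Several ingredients are borrowed. Gajentaan and Overmars (1995) encoded zero sums as collinear triples on a cubic. The curve used below is a shifted form of the "weird moment curve" of Erickson (1999), who also used half-integer sums to ensure general position. Counting label changes along a curve is a classical way to bound the number of hyperplanes (see Baum, 1988). Two ideas are retained from Khachay and Poberii (2009): two majorities have a common member, and a committee can be assembled from nearly cancelling pairs and one extra member.

## 2. Definitions, Problems, and Known Results

An *affine function* on $\mathbb{R}^n$ has the form $f(z)=c^Tz-d$. Only finitely many strict inequalities will be imposed on such functions, so it does not matter whether their coefficients are real or rational.

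DEFINITION 1. A sequence $(f_1,\dots,f_q)$ of affine functions is a *committee separating* finite sets $A,B\subset\mathbb{R}^n$ if more than $q/2$ of its members are positive at each point of $A$, and more than $q/2$ are negative at each point of $B$.

DEFINITION 2. A set of more than $n$ points of $\mathbb{R}^n$ is in *general position* if no hyperplane contains $n+1$ of them.

PROBLEM 1 (MASC-GP($n$)). Given finite sets $A,B\subset\mathbb{Q}^n$ whose union is in general position, find a separating committee with the fewest members.

The decision version, ASC-GP($n$), asks whether a given number $t$ of members suffices. Its planar case is called PASC-GP. When $n$ is part of the input, Problem 1 is called MASC-GP. The result to be reproved is the following.

**Theorem 1** (Khachay and Poberii, 2009, Section 3). *PASC-GP is strongly NP-complete. MASC-GP($n$) is NP-hard for every fixed $n>1$, and so is MASC-GP.*

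The reduction starts from an arithmetic problem.

PROBLEM 2 (Zero-sum matching, ZSM($n$)). Given a set $X_0$ of $s$ negative integers and sets $X_1,\dots,X_n$ of $s$ positive integers each, decide whether there is a *matching*. This is a family of $s$ tuples $(x_0,\dots,x_n)\in X_0\times\dots\times X_n$, each with sum zero, that uses every element of every $X_k$ exactly once.

Up to the sign of $X_0$, the problem ZSM(2) is Numerical Matching with Target Sums, with no repetitions inside any of the three sets.

**Theorem 2** (Hulett, Will and Woeginger, 2008). *ZSM(2) is strongly NP-hard, even when all $3s$ numbers have distinct absolute values.*

Routine padding extends this to longer tuples.

PROPOSITION 1. ZSM($n$) is strongly NP-hard for every fixed $n\geqslant2$.

*Proof.* To pass from $n$ to $n+1$, let $D$ be one plus the sum of the absolute values of all input numbers. Subtract $iD$ from the $i$th element of $X_0$, and put $X_{n+1}=\{D,2D,\dots,sD\}$. The sum of a new tuple is $(j-i)D+S$, where $S$ is the sum of an old tuple. Since $|S|<D$, it vanishes exactly when $j=i$ and $S=0$. Thus the two instances are equivalent. A fixed number of these steps keeps all numbers polynomially bounded. ∎

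## 3. The MASC Problem: Points on a Curve

Fix $n\geqslant2$ and consider the curve

$$\gamma(u)=\big(u,\,u^2,\,\dots,\,u^{n-1},\,2u^{n+1}-u^n\big)\in\mathbb{R}^n .$$

In the plane, this is the cubic $\gamma(u)=(u,\,2u^3-u^2)$.

PROPOSITION 2.

1. If $f$ is a nonzero affine function, then $f\circ\gamma$ has at most $n+1$ roots. If it has $n+1$ distinct roots, their sum is $1/2$.
2. If $r_0+\dots+r_n=1/2$, then $\prod_{k=0}^n(r_k-u)=f(\gamma(u))$ for some affine $f$.

*Proof.* The functions $f\circ\gamma$ are exactly the polynomials

$$c_n(2u^{n+1}-u^n)+c_{n-1}u^{n-1}+\dots+c_1u-d .$$

Both claims follow from the degree bound and Vieta's formula for the sum of the roots. ∎

Integers cannot sum to $1/2$. Hence **the set $\gamma(\mathbb{Z})$ is in general position**.

Now take an instance $X_0,\dots,X_n$ of ZSM($n$), and put $q=2s+1$. Each input number will be tagged with its class and given a nearby copy. The tags are

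$$\delta_k=(n+2)^k\quad(1\leqslant k\leqslant n),\qquad \delta_0=-(\delta_1+\dots+\delta_n).$$

Let $L$ be $2n$ times the largest absolute value of a tag or an input number. For $k=0,\dots,n$, *block $k$* consists of the $q$ integers

$$
\begin{aligned}
&\delta_kL^2+xL &&(x\in X_k), &&\text{the original of }x,\\
&\delta_kL^2+xL+\delta_k &&(x\in X_k\cup\{0\}), &&\text{the copy of }x.
\end{aligned}
$$

Regard them as three-digit numbers in base $L$, with signed digits. List the numbers of all blocks as $w_1<\dots<w_N$, where $N=(n+1)q$.

PROPOSITION 3.

1. If $w_i$ lies in block $k$, then $i-k$ is odd for a copy and even for an original.
2. A set of $n+1$ numbers $w_i$ has sum zero if and only if it has one element in each block, its elements are all originals or all copies, and their middle digits $x$ sum to zero.

*Proof.* 1. All digits have absolute value at most $L/4$, so the numbers are distinct and ordered lexicographically. In particular, the blocks appear in the order $0,\dots,n$. In a block $k\geqslant1$, the copy of $0$ comes first, and every other copy immediately follows its original. In block $0$ this pattern is reversed. Thus every block reads "copy, original, copy, …, copy". The claim follows because the length $q$ of a block is odd.

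2. In each digit position, the sum of $n+1$ digits has absolute value less than $L$. So the total is zero exactly when all three digit sums are zero.

For the first and last positions, it suffices to note that a nonempty list of at most $n+1$ tags sums to zero exactly when it contains each tag once. Indeed, if $\delta_k$ occurs $m_k$ times, a zero sum means that

$$\sum_{k=1}^n m_k(n+2)^k=\sum_{k=1}^n m_0(n+2)^k .$$

By uniqueness of expansions in base $n+2$, all $m_k$ are equal, and hence equal to $1$. ∎

The instance of ASC-GP($n$) is

$$
A=\big\{\gamma\big(2nw_i+(-1)^i\big)\big\}_{i=1}^N,\qquad
B=\big\{\gamma\big(2nw_i-(-1)^i\big)\big\}_{i=1}^N,\qquad t=q. \tag{1}
$$

Thus each of the disjoint intervals $J_i=[2nw_i-1,\,2nw_i+1]$ has one end mapped into $A$ and the other into $B$. Being a subset of $\gamma(\mathbb{Z})$, the set $A\cup B$ is in general position.

**Theorem 3.** *The following statements are equivalent.*

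(a) *The sets $X_0,\dots,X_n$ have a matching.*

(b) *The sets $A$ and $B$ are separated by a committee of at most $q$ members.*

(c) *There are at most $q$ affine functions such that, for all $a\in A$ and $b\in B$, one of them satisfies $f(a)f(b)<0$.*

*Proof.* 1. (a) ⇒ (b). A matching partitions the numbers $w_i$ into $q$ zero-sum groups, each with one element in every block. There are $s$ groups of originals and $s+1$ groups of copies, the extra group being formed by the copies of $0$.

For a group $w_{i_0}<\dots<w_{i_n}$, put

$$r_0=2nw_{i_0}+\tfrac12,\qquad r_k=2nw_{i_k}\quad(1\leqslant k\leqslant n).$$

These numbers sum to $1/2$. By Proposition 2, there is an affine function $f$ with

$$f(\gamma(u))=\pm\prod_{k=0}^n(r_k-u),$$

where the sign is $+$ for a group of copies and $-$ for a group of originals. Just to the left of $r_k$, this polynomial has sign $\pm(-1)^k$, which equals $(-1)^{i_k-1}$ by Proposition 3(1).

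Let $u$ increase, and count how many of the $q$ polynomials are positive. Initially there are $s+1$. Exactly one sign change occurs inside each $J_i$, and there are no other roots. The change is from $+$ to $-$ for odd $i$, and from $-$ to $+$ for even $i$. So the count runs through $s+1,\,s,\,s+1,\,s,\dots$. It equals $s+1$ at $2nw_i+(-1)^i$ and $s$ at $2nw_i-(-1)^i$. Every point of $A\cup B$ therefore receives $s+1$ correct votes out of $2s+1$.

2. (b) ⇒ (c). The majority that is positive at $a$ and the majority that is negative at $b$ have a common member.

3. (c) ⇒ (a). Assign each index $i$ to one function $f$ for which $f\circ\gamma$ has opposite signs at the ends of $J_i$, and hence a root in $J_i$. By Proposition 2, no function receives more than $n+1$ indices. There are $(n+1)q$ indices and at most $q$ functions, so each function receives exactly $n+1$.

Let $I$ be the set of indices assigned to one function. The corresponding roots sum to $1/2$, and each is within $1$ of its number $2nw_i$. Consequently,

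$$\Big|\,2n\sum_{i\in I}w_i\Big|\leqslant n+\tfrac32<2n ,$$

so the integer $\sum_{i\in I}w_i$ is zero. The numbers $w_i$ are thus partitioned into zero-sum groups of size $n+1$. By Proposition 3(2), the groups that contain originals give a matching. ∎

COROLLARY 1. For every fixed $n>1$, ASC-GP($n$) is strongly NP-complete. In particular, Theorem 1 holds.

*Proof.* Instance (1) is computable in polynomial time. It has $2N$ points, with integer coordinates of magnitude $O(L^{3(n+1)})$. Proposition 1 and Theorem 3 therefore give strong NP-hardness. Hardness of the minimization problems follows at once.

Membership in NP is standard. If $A\cap B\ne\emptyset$, no committee exists. Otherwise, take a linear function $\ell$ that is injective on $A\cup B$. For small $\eta>0$, the constant $-1$ and the functions $\eta\pm(\ell(z)-\ell(a))$, $a\in A$, form a separating committee (cf. Mazurov, 1971). Hence one may assume that $t\leqslant2|A|+1$. A certificate lists, for each member, the points at which it votes correctly. It is verified by counting votes and by linear programming. ∎

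Functions $f_1,\dots,f_t$ separate $A$ and $B$ *by a Boolean rule* $\varphi$ if $\varphi$, applied to the truth values of the inequalities $f_j(z)>0$, is true on $A$ and false on $B$ (Megiddo, 1988).

COROLLARY 2. For every fixed $n>1$ and sets in general position, it is strongly NP-hard to decide separability by $t$ affine functions in each of the following cases:

1. the rule is simple majority;
2. any threshold rule may be chosen, as in a two-layer perceptron;
3. any Boolean rule may be chosen.

*Proof.* For instance (1), a matching gives a separation by exactly $t$ functions under the majority rule, which is allowed in all three cases. Conversely, under any rule, for all $a\in A$ and $b\in B$ some $f_j$ is positive at exactly one of $a$ and $b$. Subtracting a small positive constant from every $f_j$ gives statement (c), and hence a matching. ∎

## 4. Conclusions

Intractability of committee separation in general position follows from numerical matching by Vieta's formula and a count of sign changes. Table 1 compares this argument with the earlier one.

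**Table 1.** The two reductions

| | Khachay and Poberii (2009) | This paper |
|---|---|---|
| Source problem | Covering points by lines | Numerical matching |
| Geometric tool | Lemma on lines near integer points | Sum of the roots of a polynomial |
| General position | Suitable choice of directions and sizes | Automatic |
| Dimensions treated explicitly | $n=2$ | All $n\geqslant2$ |

The correspondence between line covers and committees (Theorem 6 of Khachay and Poberii, 2009) is bypassed entirely, and Theorem 3 takes its place. The present reduction concerns exact solution only. For MAX-SNP-hardness of MASC-GP($n$), see Poberii (2010); for approximation algorithms, see Khachay and Poberii (2009) and Khachay (2015).
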